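# The Exact Convergence Threshold $3+\sqrt5$ for Distributed Optimization with Barzilai–Borwein Step Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a network of agents that minimize the average of $L$-smooth, $\mu$-strongly convex functions by gradient tracking with Barzilai–Borwein (BB) step sizes. The convergence theorem for the method DGM-BB-C assumes a bound on the step sizes that the run itself produces. Even for one agent, it has not been known for which $L/\mu$ such an assumption can be dropped. We prove that the unmodified BB method, with either classical step size and in every dimension, converges on the whole class if and only if $L/\mu<3+\sqrt5$. Below this threshold the convergence is geometric, dimension-free and stable under perturbations. The threshold remains exact over a network with a constant number of consensus rounds. It is attained by DGM-BB-C when the agents' curvatures are close, and for arbitrary local functions by a variant that needs no extra communication.

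## I. Introduction

Many problems in estimation, learning and control ask $n$ networked agents to minimize $f=\frac1n\sum_i f_i$, where only agent $i$ knows $f_i$. Gradient tracking reaches the exact minimizer at a geometric rate [1]–[3], but its step sizes must be tuned to constants that the agents rarely know.

The BB method [4] computes a step size from the last two iterates. Gao, Liu, Dai, Huang and Yang [5] combined it with gradient tracking and inner consensus loops to obtain DGM-BB-C. They proved geometric convergence provided that the average step size never exceeds $2/L-\mu/L^2$. BB step sizes range over $[1/L,1/\mu]$, so this hypothesis is guaranteed in advance only when $L=\mu$. Other distributed methods safeguard the BB step [6], divide it by the number of agents [7], or use different adaptive rules [8], [9].

The difficulty is already present for one agent. On strongly convex quadratics, the BB method always converges [10], [11]. There its worst-case asymptotic rate is known [12], [13], and so is a Lyapunov function [14]. For general smooth strongly convex functions, the known theorems are local [13] or modify the method [15]–[17]. We know of no a priori global guarantee in the literature beyond $L/\mu<2$, where every step is a contraction. In the other direction, Burdakov, Dai and Huang [16] found a univariate function with $L/\mu\approx7.35$ on which the method cycles.

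This paper closes the gap. A small change in the example of [16] gives a cycle at $L/\mu=3+\sqrt5\approx5.236$. Our main result is that nothing fails below this value, in any dimension and for either BB rule. The proof uses a Lyapunov function whose weight depends on the step size about to be taken. As in performance estimation [18], [19], we combine interpolation inequalities with nonnegative multipliers. Here the multipliers depend on step sizes generated by the trajectory. The resulting estimate tolerates perturbations, which yields the distributed theorem.

Section II describes the algorithms and Section III gives the main results. Section IV collects auxiliary relations, which Section V uses to prove the key lemma. Section VI presents the cycle, and Section VII concludes.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, and $w_+=\max\{w,0\}$. The matrix $\mathbf x$ has rows $x^i\in\mathbb R^p$ with average $\bar x$, and $\nabla\mathbf f(\mathbf x)$ has rows $\nabla f_i(x^i)$. The letter $c$ denotes absolute constants that may change from line to line. Throughout,
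$$\kappa=3+\sqrt5,\qquad \nu=\frac1\kappa,\qquad \sigma=\frac1{\kappa-1},\qquad b=1+\frac\sigma2 .$$
Thus $\kappa^2=6\kappa-4$, $\nu\approx0.190983$ and $\sigma\approx0.236068$. Computed coefficients are rounded, and every sign assertion has room for the rounding.

## II. Problem and Algorithms

**Assumption 1.** Each $f_i:\mathbb R^p\to\mathbb R$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

**Assumption 2.** The weight matrix $W$ of the network is doubly stochastic, and the spectral norm $\delta$ of $W-\frac1n\mathbf 1\mathbf 1^T$ is less than $1$.

Let $x^*$ be the minimizer of $f$, and let $\mathbf x^*=\mathbf 1(x^*)^T$.

### A. The Barzilai–Borwein Step Size

For $\langle s,z\rangle>0$, define
$$\mathrm{BB}(s,z)=\frac{\|s\|^2}{\langle s,z\rangle}\ \text{ (long rule)}\qquad\text{or}\qquad \mathrm{BB}(s,z)=\frac{\langle s,z\rangle}{\|z\|^2}\ \text{ (short rule)}.$$
One rule is fixed for the whole run. A *secant pair* of $f$ is a pair $(s,z)=(x'-x,\nabla f(x')-\nabla f(x))$. Its BB value lies in $[1/L,1/\mu]$ [5, Lemma 1]. If $s=0$, any number in this interval may be used.

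The centralized BB method is $x_{k+1}=x_k-\alpha_kg_k$, where $g_k=\nabla f(x_k)$. The first step size $\alpha_0>0$ is arbitrary, and $\alpha_k=\mathrm{BB}(x_k-x_{k-1},g_k-g_{k-1})$ for $k\ge1$.

### B. The Distributed Algorithms

Starting from any $\mathbf x_0$, any $\alpha_0^i>0$ and $\mathbf y_0=\nabla\mathbf f(\mathbf x_0)$, the agents run
$$\mathbf x_{k+1}=W^R[\mathbf x_k-\operatorname{diag}(\alpha_k^i)\,\mathbf y_k],\qquad 
\mathbf y_{k+1}=W^R[\mathbf y_k+\nabla\mathbf f(\mathbf x_{k+1})-\nabla\mathbf f(\mathbf x_k)].\tag{1}$$
Let $s_k^i=x_k^i-x_{k-1}^i$ and $\tilde\alpha_k^i=\mathrm{BB}\big(s_k^i,\nabla f_i(x_k^i)-\nabla f_i(x_{k-1}^i)\big)$.

- **DGM-BB-C** [5] takes $\alpha_k^i=\tilde\alpha_k^i$.
- **The tracked variant** takes $\alpha_k^i=\mathrm{BB}(s_k^i,y_k^i-y_{k-1}^i)$ if this value is defined and lies in $[\tilde\alpha_k^i/6,\,6\tilde\alpha_k^i]$. Otherwise it takes $\tilde\alpha_k^i$.

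*Remark 1.* When $L/\mu<\kappa$, the acceptance interval contains all of $[1/L,1/\mu]$. It therefore rejects only quotients spoiled by consensus errors. Tracked gradients are also used to choose step sizes in [8].

## III. Main Results

Suppose that $\Delta=\kappa-L/\mu>0$, and put $\varepsilon=\Delta/131$. Multiplying the objectives by a constant and dividing the initial step sizes by it leaves the iterates unchanged. In all lemmas and proofs we may thus assume $L+\mu=1+\nu$. Then $[\mu,L]\subset[\nu,1]$, and the BB values of secant pairs lie in $[1,\kappa]$.

**Lemma 1.** Let $(s,z)$ be a secant pair of $f$ with BB value $\alpha$, and let $(s',z')$ be any pair. Suppose that $\alpha'\in[0,6\kappa]$ equals $\mathrm{BB}(s',z')$ whenever the latter is defined and lies in $[\kappa/6,6]$. Then
$$|\alpha'-\alpha|\,\|s\|\le c(\|s'-s\|+\|z'-z\|).$$

*Proof.* By homogeneity, take $\|s\|=1$. Then $\langle s,z\rangle$ and $\|z\|$ lie in $[\nu,1]$, so BB is Lipschitz in a neighborhood of $(s,z)$ of absolute size. If this neighborhood is small enough, the values of BB on it lie in $[\kappa/6,6]$, and the claim follows there. Outside it, use $|\alpha'-\alpha|\le6\kappa$. ∎

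Let $C:[1,\kappa]\to\mathbb R$ be the convex piecewise linear function with nodes
$$\begin{aligned}
&(1,\tfrac12),\ (2,\tfrac12),\ (\kappa,\tfrac{15}8)&&\text{for the short rule},\\
&(1,0.27),\ (\tfrac32,0.27),\ (2,0.78),\ (\kappa,6)&&\text{for the long rule}.
\end{aligned}$$
Our Lyapunov function is
$$V_k=h_k+C(\alpha_k)\|g_k\|^2,\qquad h_k=f(x_k)-f(x^*)-\tfrac12\|g_k\|^2 .$$
Smoothness and strong convexity give $0\le h_k\le\frac{\kappa-1}2\|g_k\|^2$. Hence
$$0.27\|g_k\|^2\le V_k\le9\|g_k\|^2 .\tag{2}$$

**Lemma 2.** For any $x_0$ and any $\alpha_0\in[1,\kappa]$, the centralized BB method satisfies
$$\begin{aligned}
\min\{V_1,V_2\}&\le(1-\varepsilon/20)\,V_0&&\text{with the short rule},\\
V_2&\le(1-\varepsilon/20)\max\{V_0,V_1\}&&\text{with the long rule}.
\end{aligned}$$

*Proof.* See Section V. ∎

**Lemma 3.** Let $x_{k+1}=x_k-\alpha_kg_k+e_k$ with arbitrary vectors $e_k$. Suppose that $\alpha_0\in[1,\kappa]$ and $\alpha_k=\mathrm{BB}(x_k-x_{k-1},g_k-g_{k-1})$ for $k\ge1$. Then, with $q=(1-\varepsilon/20)^{1/4}$,
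$$\|g_k\|\le c\,q^k\|g_0\|+c\sum_{j<k}q^{k-j}\|e_j\|.\tag{3}$$

*Proof.* Put $\hat e_k=\|e_k\|+\|e_{k+1}\|$. Mark by primes the two unperturbed steps from $(x_k,\alpha_k)$. An unperturbed step is at least as long as the gradient it uses, and it multiplies the gradient norm by at most $1+\kappa$. Applying Lemma 1 to the two steps in turn gives
$$\|x_{k+j}-x'_{k+j}\|+|\alpha_{k+j}-\alpha'_{k+j}|\,\|g'_{k+j}\|\le c\hat e_k,\qquad j=1,2.$$
Thus $|V_{k+j}-V'_{k+j}|\le c\hat e_k(\|g_k\|+\hat e_k)$. Write $U_k=\sqrt{V_k}$. By (2), $U_{k+1}\le cU_k+c\hat e_k$. By Lemma 2, the short and long rules satisfy, respectively,
$$\min\{U_{k+1},U_{k+2}\}\le q^2U_k+c\hat e_k,\qquad U_{k+2}\le q^2\max\{U_k,U_{k+1}\}+c\hat e_k .$$
To prove (3) for a given $k$, we may set $e_j=0$ for $j\ge k$. For the short rule, follow the minimizing index forward from $0$ to $k-1$ or $k$. For the long rule, follow the maximizing index backward from $k$ to $1$ or $0$. Each link spans at most two indices and contributes a factor $q^2$, which gives (3). ∎

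**Theorem 1.** Fix either BB rule, a dimension $p\ge1$ and $0<\mu\le L$. The centralized BB method converges for every $L$-smooth, $\mu$-strongly convex function on $\mathbb R^p$ and every initialization if and only if
$$L/\mu<3+\sqrt5 .$$
In that case $\|x_k-x^*\|\le c\,(1-\Delta/c)^k\|x_1-x^*\|$ for all $k\ge1$.

*Proof.* For sufficiency, apply Lemma 3 from index $1$ with $e_k=0$. Necessity is proved in Section VI. ∎

**Theorem 2.** There is an absolute constant $c$ with the following property. Let Assumptions 1–2 hold, let $L/\mu<3+\sqrt5$, and let $\delta^R\le\Delta/(c\sqrt n)$. With either BB rule and any initialization, there is $M<\infty$ such that
$$\|\mathbf x_k-\mathbf x^*\|\le M(1-\Delta/c)^k\qquad\text{for all }k$$
in each of the following cases:

1. the tracked variant, with no further condition on the $f_i$;
2. DGM-BB-C, if every $\nabla f_i-\nabla f$ is $\eta L$-Lipschitz with $\eta\le\Delta/c$.

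If $L/\mu\ge3+\sqrt5$, both algorithms can cycle, for every $W$ and $R$, even when all $f_i$ are equal.

*Proof.* The last assertion is proved in Section VI. In case 1, put $\eta=0$. Let $g_k=\nabla f(\bar x_k)$, let $(s_k,z_k)=(\bar x_k-\bar x_{k-1},g_k-g_{k-1})$, and let $\alpha_k$ be the BB value of this pair. Put
$$E_k=\|\mathbf x_k-\mathbf 1\bar x_k^T\|+\|\mathbf y_k-\mathbf 1\bar y_k^T\| .$$
Averaging (1) gives $\bar y_k=\frac1n\sum_i\nabla f_i(x_k^i)$. Hence $\|y_k^i-g_k\|\le E_k$ and $\|\mathbf y_k\|\le E_k+\sqrt n\|g_k\|$. For $k\ge1$, all $\alpha_k^i$ lie in $[1/6,6\kappa]$, so $\|\mathbf x_{k+1}-\mathbf x_k\|\le2E_k+c\|\mathbf y_k\|$. Subtracting averages in (1) now gives
$$E_{k+1}\le c\,\delta^R(E_k+\sqrt n\|g_k\|).\tag{4}$$

Let $k\ge2$. The pair used by agent $i$ differs from $(s_k,z_k)$ by at most $c(E_k+E_{k-1})+\eta\|s_k\|$. By Lemma 1,
$$|\alpha_k^i-\alpha_k|\,\|s_k\|\le c(E_k+E_{k-1}+\eta\|s_k\|).$$
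Since $s_k=-\frac1n\sum_i\alpha_{k-1}^iy_{k-1}^i$, we also have
$$\|s_k\|\le c(\|g_{k-1}\|+E_{k-1}),\qquad \|g_k\|\le\|g_{k-1}\|+\|s_k\|\le c(\|s_k\|+E_{k-1}).$$
Therefore $\bar x_{k+1}=\bar x_k-\alpha_kg_k+e_k$ with
$$\|e_k\|\le c(E_k+E_{k-1}+\eta\|g_{k-1}\|).\tag{5}$$

We finish with a small-gain argument, as in [1]. Let $\hat q=(1+q)/2$. Let $\Gamma$ and $\Theta$ be the maxima of $\hat q^{-k}\|g_k\|$ and $\hat q^{-k}E_k$ over a finite horizon. Lemma 3, applied from index $2$, and (4)–(5) give
$$\Gamma\le M_0+\frac c\varepsilon(\Theta+\eta\Gamma),\qquad \Theta\le M_0+c\,\delta^R(\Theta+\sqrt n\,\Gamma),$$
where $M_0$ does not depend on the horizon. If $\eta/\varepsilon$ and $\sqrt n\,\delta^R/\varepsilon$ are below a small absolute constant, then $\Gamma$ and $\Theta$ are bounded uniformly in the horizon. The stated rate follows. ∎

*Remark 2.* Neither theorem assumes anything about the step sizes produced during the run. The required number of consensus rounds is $O\big(\log(cn/\Delta)/(1-\delta)\big)$. It depends on neither the dimension nor the target accuracy.

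## IV. Auxiliary Relations

We work in the setting of Lemma 2. The cases $g_0=0$ and $g_1=0$ are trivial. Dividing all quadratic quantities by $\|g_0\|^2$, we assume $\|g_0\|=1$. Write $K=C(\kappa)$ and
$$t=\alpha_1,\quad \tau=t-1,\quad\varphi=1-\nu t,\quad \ell=\tau+\varphi=(1-\nu)t .$$
Define $t_0,\tau_0,\varphi_0$ from $\alpha_0$ in the same way, and put
$$r=t_0/t,\qquad\rho=r-1,\qquad\psi=\varphi\rho,\qquad w=\psi-\tau .$$
We use the vectors
$$a_0=\tau_0g_0+g_1,\quad u_0=\varphi_0g_0-g_1,\quad a_1=\tau g_1+g_2,\quad u_1=\varphi g_1-g_2,\quad d=a_0+\ell g_1,$$
and the form $H(g,a)=-\langle g,a\rangle-\frac\sigma2\|a\|^2$.

**Lemma 4.** The products $\langle a_0,u_0\rangle$, $\langle a_1,u_1\rangle$ and $\langle a_0+a_1,u_0+u_1\rangle$ are nonnegative. Moreover,
$$V_1-h_0+\varepsilon\le Q:=H(g_1,a_0)+C(t)\|g_1\|^2,\tag{6}$$
and for every $\gamma\in[0,1]$,
$$h_2-h_0+\gamma\varepsilon\le H(g_2,a_0+a_1)-\gamma(1+\sigma)\langle a_0,u_1\rangle .\tag{7}$$

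*Proof.* Let $s=x_j-x_i$ and $z=g_j-g_i$. The interpolation inequality [19, Theorem 4] can be written as
$$f(x_j)-f(x_i)-\tfrac12\langle g_i+g_j,s\rangle\le\frac{L-\mu}8\|s\|^2-\frac{\|z-\frac{L+\mu}2s\|^2}{2(L-\mu)},$$
where the right side is zero if $L=\mu$. Replacing $L-\mu$ by $1-\nu$ increases the right side by at least $\frac{\Delta}{4\kappa(1+L/\mu)}\|s\|^2\ge\varepsilon\|s\|^2$. Rearranging gives
$$h_j-h_i\le H(g_j,z-s)-\varepsilon\|s\|^2.$$
Adding this inequality for $(i,j)$ and $(j,i)$ gives $\langle z-s,\nu s-z\rangle\ge0$, which is the first claim. The pair $(0,1)$ gives (6). For (7), weight the pairs $(0,1),(1,2),(0,2)$ by $\gamma,\gamma,1-\gamma$, and use
$$H(g_1,a_0)+H(g_2,a_1)=H(g_2,a_0+a_1)-(1+\sigma)\langle a_0,u_1\rangle.\qquad∎$$

Put $\theta=\langle g_0,g_1\rangle$ and $N=\|g_1\|^2$. Using $\langle a_0,u_0\rangle\ge0$, we have
$$H(g_1,a_0)=-(1+\sigma)\tau_0\theta-\tfrac\sigma2\tau_0^2-bN,\qquad \theta^2\le N\le(\varphi_0-\tau_0)\theta+\tau_0\varphi_0 .\tag{8}$$
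In particular, $\theta\le\varphi_0$. Define the decreasing function
$$F(t)=K\varphi^2-\frac{1-\varphi^2}{2\sigma}.$$
Suppose that $\theta\ge0$, and let $\beta\ge0$. Since $K>b$, we may insert the upper bound on $N$ and then test $\theta=\varphi_0$ and $\theta=0$. This gives
$$H(g_1,a_0)+KN-\beta(\varphi_0-\theta)\le\max\big\{F(t_0),\ ((K-b)\tau_0-\beta)\varphi_0-\tfrac\sigma2\tau_0^2\big\}.\tag{9}$$

The BB formula for $t$ enters through an orthogonal splitting. It says that there are $\omega_1\perp\omega_2$ with
$$g_1=-\rho\,\omega_1+\omega_2,\qquad g_0=\omega_1\ \text{ (long rule)},\qquad g_0=\omega_1+\omega_2\ \text{ (short rule)}.$$
For the short rule, take $\omega_1=(g_0-g_1)/r$. Any linear combination $S$ of inner products of $g_0$ and $g_1$ therefore equals $S^{(1)}\|\omega_1\|^2+S^{(2)}\|\omega_2\|^2$. The coefficients are obtained by substituting the following scalars for the vectors.

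| Coefficient | $g_0$ | $g_1$ | $a_0$ | $u_0$ | $d$ |
|---|---|---|---|---|---|
| $S^{(1)}$ | $1$ | $-\rho$ | $r\tau$ | $r\varphi$ | $-w$ |
| $S^{(2)}$, long rule | $0$ | $1$ | $1$ | $-1$ | $1+\ell$ |
| $S^{(2)}$, short rule | $1$ | $1$ | $t_0$ | $-\nu t_0$ | $t_0+\ell$ |

We use the same superscripts for linear combinations of $g_0$ and $g_1$. To prove $S\le C(t_0)$, it suffices to show
$$S^{(1)}\le C(t_0),\qquad S^{(2)}\le\begin{cases}0&\text{(long rule)},\\ C(t_0)&\text{(short rule)}.\end{cases}\tag{10}$$
For example, $Q^{(1)}=r\rho\tau-\frac\sigma2r^2\tau^2+C(t)\rho^2$. This is convex in $t_0$ for fixed $t$, because $\sigma\tau\le1$.

**Lemma 5.** Let $T=h_2+K\|g_2\|^2-\beta_1\langle g_1,u_1\rangle-\beta_2\|u_1\|^2$. Suppose that $\gamma\in[0,1]$, $\xi,\zeta\ge0$ and $D=b-K+\beta_2+\xi+\zeta>0$. Then
$$T-h_0+\gamma\varepsilon\le S:=P+\frac{\|\Lambda\|^2}{4D},$$
where
$$\begin{aligned}
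P&=K\varphi^2\|g_1\|^2-\varphi\langle g_1,d\rangle-\tfrac\sigma2\|d\|^2+\xi\langle d,u_0\rangle,\\
\Lambda&=(1+\sigma+\xi)d-\gamma(1+\sigma)a_0-\xi u_0+\big(\zeta\ell-(2K-1)\varphi-\beta_1\big)g_1 .
\end{aligned}$$

*Proof.* Bound $h_2$ by (7), and add $\xi\langle a_0+a_1,u_0+u_1\rangle+\zeta\langle a_1,u_1\rangle\ge0$. Substitute $g_2=\varphi g_1-u_1$ and $a_1=\ell g_1-u_1$. The result is $P+\langle\Lambda,u_1\rangle-D\|u_1\|^2$, which is at most $S$. ∎

The next lemma is where the exact value of $\kappa$ matters. It holds with equality at $(t_0,t)=(\kappa,2)$.

**Lemma 6.** If $w>0$, then $t<2$. Suppose that $\rho\ge0$ and $\xi=\lambda\rho/r$, where $0\le\lambda\le K-1$ if $w\le0$, and $\lambda=\frac{16}{15}K-1$ if $w>0$. Then $P^{(1)}\le C(t_0)$.

*Proof.* For fixed $t$, the quantity $\psi$ is affine and nondecreasing in $t_0$. At $t_0=\kappa$ it equals $\psi^*=(\kappa-t)^2/(\kappa t)$. From $\kappa^2=6\kappa-4$,
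$$\psi^*-\tau=(2-t)\Big(1-\nu+\frac\kappa{2t}\Big),\qquad \tau\psi^*-1=\frac{(2-t)\chi}{\kappa t},\tag{11}$$
where $\chi=-t^2+(2\kappa-1)t-\kappa^2/2$. The first identity proves the first claim. Next,
$$P^{(1)}=K\tau\psi-(\lambda-K+1)\psi w-\tfrac\sigma2w^2\le KB,\qquad B:=\tau(\psi-w_+/15).$$
The function $C/K$ for the short rule dominates that for the long rule. It is thus enough to prove $6B\le C(t_0)$ for the long rule, for all $t,t_0\in[1,\kappa]$.

We use $\tau\rho\le(\sqrt{t_0}-1)^2$. At $t_0=3/2$, it gives $6\tau\psi\le0.25$. At $t_0=2$ we claim $\tau\psi\le0.13$. For $t\ge1.27$ this follows from $\varphi\le0.7575$. For $t\le1.27$ it follows from $\tau\rho\le0.156$ and $\varphi\le0.81$. Hence $6\tau\psi\le C(t_0)$ for all $t_0\le2$.

Now let $t_0\in[2,\kappa]$, where $C$ is affine. We have $\chi<0$ on $[1,7/4]$ and $\chi>0$ on $[2,\kappa]$. For these $t$, (11) gives $\tau\psi^*\le1$, and we are done.

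For $7/4<t<2$, the function $B$ is piecewise affine in $t_0$, with one break at $w=0$. It remains to test $t_0=\kappa$ and the break.

- At $t_0=\kappa$, the inequality $B\le1$ is equivalent to $\kappa t^2-14\chi\ge0$. The left side decreases on $[1,2]$ and exceeds $3.6$ at $t=2$.
- At the break, $B=1-t(2-t)$ and $\kappa-t_0=t(\psi^*-\tau)/\varphi$. Since $C(t_0)/6\ge1-0.27(\kappa-t_0)$, it suffices that $0.27(1-\nu+\frac\kappa{2t})\le\varphi$. This holds at $t=7/4$ and $t=2$, and between them by convexity. ∎

## V. Convergence Analysis

We now prove Lemma 2. Let $m$ be the slope of $C$ on $[2,\kappa]$.

### A. The Short Rule

Here $K=15/8$, $m\approx0.4249$ and $C(t_0)\ge C^-(t_0):=\frac12+m(t_0-2)$. We show that $V_1\le V_0-\varepsilon$ if $r\le5/3$, and that $V_2\le V_0-\frac7{15}\varepsilon$ otherwise. By (2), this suffices.

**Step 1: Bound $V_1$ when $r\le5/3$.** By (6), we need $Q\le C(t_0)$.

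If $r\le1$, then $\theta\ge0$. Inequality (9) with $\beta=0$ gives $Q\le\max\{F(1),0.36\}<\frac12$, since $F(1)\approx0.4954$.

If $1\le r\le5/3$, then $Q^{(2)}\le C(t)\le C(t_0)$. The function $Q^{(1)}-C^-(t_0)$ is convex in $r$ and negative at $r=1$. At $r=5/3$ it equals
$$-0.1361+0.4029\tau-0.3279\tau^2+0.1888(\tau-1)_+ .$$
Both quadratic pieces have negative discriminant, so (10) holds.

**Step 2: Reduce $V_2$ to two expressions.** From now on $r\ge5/3$. Put $z=g_1-g_2$ and $\beta=3\nu/2$. In Lemma 5 take $\beta_1=\beta t$ and $\beta_2=3/2$. Since $\alpha_2\|z\|^2=t\langle g_1,z\rangle$,
$$T=h_2+K\|g_2\|^2-\beta(\kappa-\alpha_2)\|z\|^2 .$$
If $\alpha_2>2$ and $m\|g_2\|^2\ge\beta\|z\|^2$, then $V_2\le T$. In all other cases,
$$V_2\le T':=h_2+\tfrac12\|g_2\|^2+\beta\big(t\langle g_1,z\rangle-2\|z\|^2\big)_+ .$$

**Step 3: Bound $T$.** Take $\gamma=1/2$ and $\xi=\lambda\rho/r$, with $\lambda=1$ if $w>0$ and $\lambda=0$ otherwise. Choose $\zeta$ so that $\Lambda^{(1)}=0$, that is,
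$$\zeta\ell=\tfrac32\nu t+\big(\tfrac74-\sigma-\xi-\lambda\big)\varphi+\tfrac{1+\sigma}2\,\tau\big(\tfrac1\rho-1\big)+\frac{\lambda\tau}r .$$
The bounds $\xi\le\varphi$ and $1/\rho\ge\sigma t$ give $\zeta\ell\ge0.047+0.025\tau+0.109\tau^2>0$. The terms containing $\xi$ or $\lambda$ sum to $-\lambda(\varphi+w/r)\le0$. Together with $\rho\ge2/3$, this gives $\zeta\ell\le1.52+0.31\tau$.

By Lemma 6, $S^{(1)}=P^{(1)}\le C(t_0)$. For the second coefficient, write $\hat d=t_0+\ell$. Then
$$\Lambda^{(2)}=\Lambda_0+\xi(\hat d+\nu t_0)+\zeta\ell,\qquad D=D_0+\xi+\zeta,$$
with $\Lambda_0=\frac{1+\sigma}2t_0+(1+\frac54\nu)t-\frac{11}4$ and $D_0=b-\frac38$. The Cauchy–Schwarz inequality gives
$$S^{(2)}\le K\varphi^2-\varphi\hat d-\tfrac\sigma2\hat d^{\,2}+\frac{\Lambda_0^2}{4D_0}+\frac{\zeta\ell^2}4+\frac\xi4(1-\nu)^2(t_0+t)^2 .$$
The last term is at most $\lambda t_0^2/5$, because $(1-1/r)(1+1/r)^2\le32/27$. Expanding yields $S^{(2)}-C^-(t_0)\le J+\lambda t_0^2/5$, where
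$$J=0.0105t_0^2+0.5152\,tt_0+0.7247t^2-2.5685t_0-3.5727t+4.7693 .$$
This bound is convex in $t_0$, and also along the edges $t_0=\kappa$ and $t_0=5t/3$. Since $\lambda=1$ occurs only for $t<2$, it suffices to test the following vertices.

| $(t,t_0)$ | $(1,\frac53)$ | $(1,\kappa)$ | $(2,\frac{10}3)$ | $(2,\kappa)$ | $(\frac{3\kappa}5,\kappa)$ |
|---|---|---|---|---|---|
| $J$ | $-1.47$ | $-8.54$ | $-4.49$ | $-7.24$ | $-3.99$ |
| $J+t_0^2/5$ | $-0.92$ | $-3.06$ | $-2.27$ | $-1.76$ | not needed |

Thus (10) holds, and $T\le V_0-\varepsilon/2$.

**Step 4: Bound $T'$.** Take $\gamma=\max\{\frac7{15},\frac7{5r}\}$ and $v=(1-\gamma)a_0+\tau g_1$. Completing the square in (7) gives
$$h_2+\tfrac12\|g_2\|^2-h_0+\gamma\varepsilon\le\Psi-\tfrac{1+\sigma}2\|v+g_1-z\|^2,$$
where
$$\Psi=\tfrac12\|v\|^2-\gamma\langle g_1,a_0\rangle-\sigma\gamma\big(1-\tfrac\gamma2\big)\|a_0\|^2 .$$

We first show that the negative square absorbs the last term of $T'$. Put $\varrho=(\frac1{2\beta}+\frac2{1+\sigma})^{-1}$, and note that $\beta/8\le0.35^2\varrho$. Maximizing over $z$,
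$$\beta(t\langle g_1,z\rangle-2\|z\|^2)-\tfrac{1+\sigma}2\|v+g_1-z\|^2\le\varrho\Big(\|0.35\,tg_1\|^2-\|v+(1-\tfrac t4)g_1\|^2\Big).$$
The second coefficient of the right side is negative, because $v^{(2)}\ge\tau$. For the first, $v^{(1)}=\tau(1-\gamma r)\le-0.4\tau$, so we need only $0.4\tau\ge(0.6t-1)\rho$. This follows from $\rho\le\kappa/t-1$ and $t^2-(1.4+0.6\kappa)t+\kappa>0$.

Hence $T'-h_0+\gamma\varepsilon\le\Psi$, and it remains to check (10) for $\Psi$. We have
$$\Psi^{(2)}=At^2-(r+1)t+\tfrac12,\qquad A=\tfrac12(r+1)^2-(1+\sigma)\gamma\big(1-\tfrac\gamma2\big)r^2-\gamma r .$$
The inequality $\Psi^{(2)}\le C^-(t_0)$ is equivalent to $A-(r+1+mr)/t+2m/t^2\le0$. For fixed $r$, the left side increases in $t\ge1$, so we may take $t=\kappa/r$. It then equals
$$0.2589r^2-0.9215r+0.3113\quad(\tfrac53\le r\le3),\qquad -0.1834r^2+0.3424r+0.5\quad(r\ge3).$$
Both expressions are negative on their ranges.

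For the first coefficient and $r\le3$,
$$\Psi^{(1)}-C^-(t_0)=-(0.3305r-0.3113)\tau^2+(0.9751r-1.4)\tau-(0.4249r-0.3498).$$
Its discriminant in $\tau$ is $0.389r^2-1.739r+1.524$, which is negative on $[5/3,3]$.

For $r\ge3$ we have $\gamma=7/15$ and $\rho=\tau_0-r\tau$. Therefore
$$\begin{aligned}
\Psi^{(1)}&=\gamma\tau_0\,r\tau-\gamma\big(1+\sigma-\tfrac{\sigma\gamma}2\big)(r\tau)^2+\tfrac12\tau^2(\gamma r-1)^2\\
&\le0.0988\,\tau_0^2+\tfrac12(\sqrt{\gamma\kappa}-1)^4\le0.0988\,\tau_0^2+0.051 .
\end{aligned}$$
This convex bound is below $C^-(t_0)$ at $t_0=3$ and $t_0=\kappa$, hence between them. So $T'\le V_0-\frac7{15}\varepsilon$, and the short rule is settled.

### B. The Long Rule

Here $K=6$, $m\approx1.6131$ and $\theta=-\rho$. Call the step from $x_0$ to $x_1$ *flat* if
$$C(t)N\le6N-\kappa\langle g_0,u_0\rangle,$$
or equivalently, if $(6-C(t))N\ge r(\kappa-t)$. In Lemma 5 take $\beta_1=\kappa$ and $\beta_2=0$. Then $V_2\le T$ whenever the step from $x_1$ to $x_2$ is flat. We prove two claims.

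- **(I)** $V_1\le V_0-\varepsilon$, unless the step is flat and $t_0<2.1$.
- **(II)** If $t\le2.1$, then $T\le V_0-\varepsilon$.

Apply (I) to the step from $x_1$ to $x_2$, and use (II) in the exceptional case. This gives $V_2\le V_1-\varepsilon\|g_1\|^2$ or $V_2\le V_0-\varepsilon\|g_0\|^2$. Lemma 2 then follows from (2).

**Step 1: Claim (I) for $r\ge1$.** We need $Q\le C(t_0)$. By (8), $Q$ is affine in $N\in[\rho^2,\rho^2+r^2\tau\varphi]$ with slope $C(t)-b$. Hence
$$Q\le\bar Q:=Q^{(1)}+(C(t)-b)_+\,r^2\tau\varphi,$$
and $\bar Q$ is convex in $t_0$.

If $t_0\le2$, then $\bar Q\le0.78(\rho+r\tau)^2=0.78\tau_0^2\le C(t_0)$. If $t_0=t$, then $\bar Q\le C(t)$, because $\tau\varphi<1$. Since $C$ is affine on $[2,\kappa]$, only the case $t_0=\kappa>t$ remains.

In that case $Q^{(1)}=\kappa\rho-\frac{\kappa-1}2+(C(t)-b)\rho^2$. Put $j=1/\rho$, so that $t=\kappa j/(1+j)\le\kappa(1+4j)/9$. On the three pieces of $C$, the quantity $j^2(6-Q^{(1)})$ is then bounded below by
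$$\begin{gathered}
8.1180j^2-5.2361j+0.8480,\\ 8.1180j^2-7.6098j+1.7846,\\ 8.1180j^2-8.9899j+2.6257,
\end{gathered}$$
respectively. All three discriminants are negative, which settles the case $C(t)\le b$.

If $C(t)>b$, then $t>2.2$ and $\bar Q=(\kappa-1)\big[(C(t)+\frac\sigma2)\rho-\frac12\big]$. The inequality $\bar Q\le6$ becomes
$$1.6131t^2-8.8578t+12.1901\ge0,$$
and this discriminant is also negative.

**Step 2: Claim (I) for $r<1$.** Now $\theta>0$. If the step is flat and $t_0\ge2.1$, then (9) with $\beta=\kappa$ gives
$$Q\le\max\{F(2.1),\ C(t_0)-3.403+3.337\tau_0-1.050\tau_0^2\}\le C(t_0).$$
Here we used $F(2.1)<0.8<C(2.1)$.

Suppose that the step is not flat. If $C(t)\le b$, then $Q\le0$ by (8). Otherwise $t>2.2$, and non-flatness means $N<r/m$. Thus $\theta^2<0.62(1-\theta)$, so $\theta<0.54$. Also $(C(t)-b)N\le m(t-2.2)N\le t_0-2.2r$. Therefore
$$Q\le t_0-2.2+\big(2.2-(1+\sigma)\tau_0\big)\theta-\tfrac\sigma2\tau_0^2 .$$
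The right side is at most $t_0-2.2$ at $\theta=0$, and at most $0.23$ at $\theta=0.54$. Both values are below $C(t_0)$, which proves (I).

**Step 3: Claim (II).** We use Lemma 5 with $\gamma=1$ and show that $S\le C(t_0)$. Put
$$Y=11\varphi+\kappa-t,\qquad G=F(t)-b=2.0773-2.5086\tau+0.2961\tau^2 .$$
Then
$$\Lambda=\xi(d-u_0)+(\zeta\ell-Y)g_1,\qquad P^{(2)}=G-\xi(1+\ell),$$
$$D\ell=16.2361-7.0504t+\xi\ell+(\zeta\ell-Y).$$
There are three cases.

*Case (a): $t\ge2$ or $t_0\le1.2$.* Take $\xi=0$ and $\zeta\ell=Y$. Then $D>0$, $\Lambda=0$ and
$$S=-(1+\sigma)\tau_0\theta-\tfrac\sigma2\tau_0^2+GN .$$
If $G\le0$ and $\theta\ge0$, then $S\le0$. If $G\le0$ and $\theta<0$, then $t_0>t>1.9$, so in this case $t\ge2$. Lemma 6 with $\lambda=0$ then gives (10).

If $G>0$, then $t<2$ and $t_0\le1.2$. Replace $N$ by $\rho^2+r^2\tau\varphi$. The resulting bound $\bar S$ is convex in $t_0$. At $t_0=1$ and $t_0=1.2$, the quantity $t(\bar S-0.27)$ equals, respectively,
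$$-0.27+1.4105\tau-2.0295\tau^2+0.2396\tau^3,$$
$$-0.1422+0.8837\tau-1.8069\tau^2+0.2147\tau^3 .$$
On $[0,1]$ we have $\tau^3\le1.8\tau^2-0.96\tau+0.16$. This substitution bounds both cubics by concave quadratics with negative discriminant. Thus $S\le0.27$.

*Case (b): $t<2$ and $r\ge4/3$.* Take $\xi=\lambda\rho/r$, with $\lambda=5.4$ if $w>0$ and $\lambda=5$ otherwise. Take $\zeta\ell=Y-\lambda(\varphi+w/r)$, which is positive because $w/r\le\varphi$. Then
$$\Lambda^{(1)}=0,\qquad\Lambda^{(2)}=\lambda\big((1+\nu)t-2/r\big),$$
$$D\ell=16.2361-7.0504t+\lambda(\tau-\varphi)\ge4 .$$
Lemma 6 gives $S^{(1)}\le C(t_0)$. Moreover,
$$S^{(2)}\le G-5(1-1/r)(1+\ell)+\frac{5.4^2}{16}\,\ell\,\big((1+\nu)t-2/r\big)^2 .$$
The right side is convex in $1/r\in[\nu t,3/4]$. Along both boundary curves it is convex in $t\in[1,2]$. Its values at $t=1,2$ are $-4.28,\,-0.51$ for $1/r=\nu t$, and $-0.04,\,-1.11$ for $1/r=3/4$. Hence (10) holds.

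*Case (c): $t<2$ and $1.2\le t_0\le4t/3$.* Take $\xi=\frac54(1-\tau)$ and $\zeta\ell=Y-\xi(2+\ell)>0$. Then
$$\Lambda=\xi\big((1+\nu)t_0-2\big)g_0,\qquad D\ell=11.2361-4.5504t>0 .$$
We have $\xi^2/(4D)\le0.0473$, since $t(2-t)\le1$ and $(2-t)/(D\ell)$ decreases in $t$. The coefficient $S^{(2)}=G-\xi(1+\ell)$ is convex in $t$ and negative at $t=1$ and $t=2$. For the first coefficient,
$$S^{(1)}\le \tilde S:=P^{(1)}+0.0473\big((1+\nu)t_0-2\big)^2,$$
$$P^{(1)}=5\psi^2+\tau\psi-\tfrac\sigma2(\tau-\psi)^2+\xi(\varphi+\psi)(\tau-\psi).$$
Both $P^{(1)}$ and $\tilde S$ are convex in $\psi$, and hence in $t_0$.

First let $t_0\le3/2$. Since $t_0\ge1.2$,
$$t(\psi+0.3\tau)\ge0.4909\tau^2-0.5473\tau+0.1618>0 .$$
We may therefore bound $P^{(1)}$ by its values at $\psi=-0.3\tau$ and at $t_0=3/2$. At the first point,
$$P^{(1)}\le1.625\,\tau(1-\tau)(\varphi-0.3\tau)\le1.315\,\tau(1-0.8\tau)^2<\tfrac14 .$$
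At the second,
$$t^2\big(P^{(1)}-\tfrac14\big)=-0.0648+0.0750\tau+1.2737\tau^2-3.6396\tau^3+0.5858\tau^4 .$$
Using $\tau^4\le\tau^3$ and then $\tau^3\ge0.6\tau^2-0.09\tau$, this is at most $-0.064+0.350\tau-0.558\tau^2<0$. Consequently $\tilde S\le0.25+0.016<C(t_0)$. This estimate holds for all $t\in[1,2]$ and $t_0\in[1.2,1.5]$.

Finally let $3/2\le t_0\le4t/3$. We compare $\tilde S$ with the affine minorant $1.02t_0-1.26$ of $C$. The endpoint $t_0=3/2$ has just been treated. At $t_0=4t/3$ we have $\psi=\varphi/3$. Dropping the term containing $\sigma$ gives
$$\tilde S-(1.02t_0-1.26)\le-0.091+0.560\tau-1.782\tau^2+0.339\tau^3 .$$
Since $\tau^3\le\tau^2$, a negative discriminant again shows that the right side is negative. Convexity gives (10). This proves (II) and completes the proof of Lemma 2. ∎

## VI. A Cycle at the Threshold

We now prove the negative parts of Theorems 1 and 2. Up to scaling, the four points below are those of [16]. We replace the cubic middle piece of the derivative used there by a linear one, which lowers the condition number to $\kappa$.

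Rescale so that $\mu=1$, and let $L\ge\kappa$. Define $f$ on $\mathbb R$ by
$$f'(x)=\begin{cases}\kappa x,&|x|\le1,\\ x+(\kappa-1)\operatorname{sign}x,&|x|>1 .\end{cases}$$
This function is $1$-strongly convex and $L$-smooth. Start from $x_0=1$ and $\alpha_0=1$. The two BB rules coincide in one dimension, and $\kappa^2=6\kappa-4$ gives
$$x_1=1-\kappa,\qquad\alpha_1=\frac\kappa{3\kappa-2}=\frac2\kappa,\qquad x_2=5-\kappa-\frac4\kappa=-1,\qquad\alpha_2=1 .$$
Since $f'$ is odd, $x_{k+2}=-x_k$ for all $k$, and the method does not converge.

In $\mathbb R^p$, add half the squared norm of the other coordinates and start them at zero. On a network, give every agent this function and this initialization. Then $y_k^i=\nabla f(x_k^i)$, and all agents agree at all times. Both distributed algorithms therefore follow the same cycle for every $W$ and $R$.

## VII. Conclusion

For either BB rule, $L/\mu<3+\sqrt5$ is the exact condition under which the unmodified method converges on all smooth strongly convex functions. Beyond it, a global guarantee requires further assumptions or a change in the step size. Gradient tracking attains the same threshold with a constant number of consensus rounds.

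Two questions remain open. For DGM-BB-C itself, our proof needs the agents' curvatures to be close, and arbitrary local functions are covered only by the tracked variant. We do not know whether strong heterogeneity lowers the threshold of DGM-BB-C. Our two Lyapunov functions also differ, so the results do not cover methods that switch between the two rules.
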